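# Exploding gradients and loss jumps at arbitrary bifurcations of cycles in ReLU RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Training moves a recurrent neural network (RNN) through parameter space, and its fixed points and cycles bifurcate along the way. For piecewise-linear RNNs, Eisenmann et al. (2023) linked one type of bifurcation to exploding gradients, stated that two others make gradients vanish, and left the remaining types open. Here we prove that at or arbitrarily near *every* bifurcation of a fixed point or cycle, of any type and codimension, parameter gradients grow at least linearly with the sequence length. This rate is optimal, and a converse holds outside a null set of parameters. We then find the exact order at which the squared-error gradient diverges on approach to degenerate transcritical, degenerate flip and center bifurcations. Finally, we show that the loss jumps exactly when the cycle is not stable at the bifurcation point itself. This criterion is unconditional for fixed points and needs a rank condition for longer cycles. Explicit examples refute the two vanishing-gradient statements.

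## 1 Introduction

An RNN is a dynamical system whose parameters change with every training step. To learn a task it often has to create, destroy or destabilize attractors, and such bifurcations have long been blamed for large gradients and sudden changes of the loss [3, 9].

Eisenmann, Monfared, Göring and Durstewitz [4] studied this link for piecewise-linear RNNs (PLRNNs). Their Theorem 1 states that the loss gradient diverges at a degenerate transcritical bifurcation, where a cycle escapes to infinity. Their Theorem 2 and Corollary 1 state that it vanishes at border collisions and at degenerate flips of fixed points. Center bifurcations and all further types were left open. A case-by-case treatment has little prospect of finishing this list, since a single border collision can create several attractors or chaos.

We make three contributions. First, we remove the restriction on the type of bifurcation and obtain an optimal growth rate in the sequence length (Theorem 1). Any number of units may lie on a border, and any number of multipliers may be critical. Second, we give matching upper and lower bounds as a multiplier approaches the unit circle (Theorem 2). For the squared error this sharpens Theorem 1 of [4] and settles the center bifurcation. Third, we determine which bifurcations make the loss jump (Theorem 3). Some bifurcations cause exploding gradients but no jump.

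## 2 Related Work

**Dynamics and loss gradients.** Doya [3] pointed out that bifurcations can obstruct gradient descent. Pascanu et al. [9] argued that a given trajectory need not be affected by a bifurcation, whereas crossing a basin boundary does cause large gradients. Mikhaeil et al. [7] showed that gradients stay bounded along orbits converging to stable cycles and explode under chaos. Our Theorem 1(iii) is essentially their boundedness result plus a genericity argument. Ribeiro et al. [11] gave upper bounds on the Lipschitz constant of the loss, and Zucchet and Orvieto [15] computed how sensitivities of *linear* RNNs diverge near the unit circle.

Dinc et al. [2] analyzed learning near a saddle-node bifurcation in a one-dimensional model. The closest recent work is by Hazelden and Shea-Brown [5], on the five smooth codimension-one bifurcations of fixed points. They obtain $O(t)$ scaling for linearized normal forms, and a low-rank approximation of the sensitivity under the hypothesis that the critical mode dominates. Our lower bounds require no normal form or dominance hypothesis, and they hold on borders, where smooth center manifold theory does not apply.

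**Piecewise-linear maps and growth of derivatives.** Degenerate bifurcations are described in [14]. Simpson [12, 13] studied the stability of fixed points on borders and the attractors they create; Lemmas 2 and 3 are variants of such arguments. Lemma 1(a) is an analogue of Euler's identity for feedforward ReLU networks [6]. Lemma 4 adapts a fundamental-domain argument for interval diffeomorphisms (see [10]). We also use the rescaling symmetry of ReLU RNNs [8] and a polynomial inequality from [1].

## 3 Theoretical analysis

We first fix the notion of bifurcation (sect. 3.1), then state the general theorem (sect. 3.2) and the rates (sect. 3.3). Norms are Euclidean for states and parameters, and operator norms for linear maps.

### 3.1 Cycles and bifurcations in PLRNNs

The autonomous PLRNN on $\mathbb R^M$ is

$$z_t=F_\theta(z_{t-1})=Az_{t-1}+W\phi(z_{t-1})+h,\qquad \theta=(A,W,h),$$

with $A$ diagonal and $\phi$ the componentwise ReLU. The matrix $W$ may be off-diagonal or unrestricted. The *borders* are the coordinate hyperplanes. The *pattern* of $z$ is the diagonal matrix $D(z)$ with entry $1$ where $z_i>0$ and $0$ elsewhere. With $J(z)=A+WD(z)$ we have $F_\theta(z)=J(z)z+h$.

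Since $F_\theta$ is linear in $\theta$, the sensitivity $S_t=S_t(\theta,z_0)=\partial z_t/\partial\theta$ used by backpropagation acts on a parameter direction $\xi$ by

$$S_0=0,\qquad S_t\xi=J(z_{t-1})S_{t-1}\xi+F_\xi(z_{t-1}).\tag{1}$$

For targets $y_t$, the loss and its parameter gradient are

$$\mathcal L_t=\tfrac12\|z_t-y_t\|^2,\qquad \nabla\mathcal L_t=S_t^{\mathsf T}(z_t-y_t).$$

At fixed $t$ these are locally bounded in $(\theta,z_0)$. Any divergence statement, including Theorem 1 of [4], must therefore let $t$ grow. For a set $U$ of initial states put

$$K_T(\theta,U)=\max_{t\le T}\ \sup_{z_0\in U}\|S_t(\theta,z_0)\|.$$

A *$k$-cycle* is an orbit $\Gamma=(p_t)_{t\in\mathbb Z}$ of minimal period $k\ge1$. It is *interior* if it meets no border. Its *margin* $r_\Gamma$ is the smallest nonzero value of $|p_{t,i}|$, or $\infty$ if there is none. We call $\Gamma$ *stable* if there are $C$ and $\kappa<1$ such that

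$$\|F_\theta^t(z)-p_{j+t}\|\le C\kappa^t\|z-p_j\|$$

for all $j$, all $t\ge0$ and all $z$ near $p_j$. Its *basin* consists of the $z$ with $F_\theta^t(z)-p_{j+t}\to0$ for some $j$.

The *multipliers* are the eigenvalues of $P=J(p_{k-1})\cdots J(p_0)$. At a degenerate transcritical bifurcation (DTB), a multiplier tends to $1$ and the cycle tends to infinity. At a degenerate flip (DFB) a multiplier reaches $-1$, and at a center bifurcation (CB) a complex pair reaches the unit circle. At a border collision (BCB) the cycle meets a border and the dynamics changes. The following definition makes no reference to a type.

**Definition.** A $k$-cycle $\Gamma$ of $F_{\theta_0}$ *persists* if there is an open ball $B$ about $p_0$ with the following properties:

- For all $\theta$ near $\theta_0$, the map $F_\theta$ has a stable $k$-cycle $(p_t(\theta))$ with $F_\theta^t(z)-p_t(\theta)\to0$ for every $z\in B$.
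- $p_t(\theta)\to p_t$ as $\theta\to\theta_0$.

Otherwise $\Gamma$ *bifurcates*. The bifurcation is *soft* if $\Gamma$ is stable at $\theta_0$, and *hard* if it is not.

A cycle that is not stable cannot persist, so DFBs and CBs of interior cycles are hard. Stable interior cycles persist, so soft bifurcations occur only on borders. A cycle that crosses a border and keeps attracting a fixed neighborhood is not counted as bifurcating. A DTB leaves no cycle at $\theta_0$ and is treated in sect. 3.3.

### 3.2 Bifurcations and exploding gradients

**Theorem 1.** *Let $\Gamma$ be any cycle of $F_{\theta_0}$.*

*(i) Suppose the bifurcation is hard. Let $0<r<r_\Gamma$, and let $U_r$ be the closed $r$-neighborhood of $\Gamma$. Then at $\theta_0$, for every $T\ge1$ and every target $y_T$,*

$$\sup_{z_0\in U_r}\|S_T\|\ge\frac{r\,T}{2\|\theta_0\|},\qquad \sup_{z_0\in U_r}\|\nabla\mathcal L_T\|\ge\frac{r^2\,T}{8\|\theta_0\|}.$$

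*(ii) Suppose the bifurcation is soft, and let $U\supset\Gamma$ be open. Then there are $\theta$ arbitrarily near $\theta_0$ with*

$$\liminf_{T\to\infty}K_T(\theta,U)/T>0.$$

*Fix such a $\theta$ and any sequence $(y_t)$. For every $e$ outside one affine hyperplane, the targets $y_t+e$ give $\max_{t\le T}\sup_U\|\nabla\mathcal L_t\|\ne o(T)$.*

*(iii) Suppose $\Gamma$ persists. Then it has a neighborhood $U$ such that $\sup_TK_T(\theta,U)<\infty$ for all $\theta$ near $\theta_0$ outside a proper algebraic set.*

*Proof.* See Appx. A.2.1. ∎

The examples in sect. 4.2 show that the linear rate in (i) cannot be improved, and that (ii) cannot hold for each initial state separately.

Parts (i) and (ii) extend, with the same proofs, to networks $z\mapsto Az+W_1\phi(W_2z+h_2)+h_1$ with a hidden layer. One takes $\theta=(A,W_1,h_1)$ and defines $r_\Gamma$ as the least distance from a cycle point to a border not containing it.

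### 3.3 Rates of divergence

Let $\Gamma$ now be stable and interior. Let $\rho^k$ be the spectral radius of $P$, and put

$$\tau=\frac1{1-\rho},\qquad R=\max_t\|p_t\|,\qquad \Phi_t=J(p_{t-1})\cdots J(p_0).$$

Here $\tau$ is the relaxation time of the cycle. The set

$$Z=\{p_0+x:\ \|\Phi_tx\|<r_\Gamma\ \text{ for all }t\ge0\}$$

is a bounded convex neighborhood of $p_0$ inside the basin.

**Theorem 2.** *(i) Let $\tau\ge4k$, $0<\eta<1$ and $\gamma=\eta^2/(2^{11}M^2\|\theta\|)$. There is a time $t\le\tau$ such that, for arbitrary targets and any $4k\le T\le\tau$, each of the bounds*

$$\|\nabla\mathcal L_t\|\ge\gamma\,r_\Gamma^2\,\tau,\qquad \Big\|\frac1T\sum_{s=1}^T\nabla\mathcal L_s\Big\|\ge\frac{\gamma\,r_\Gamma^2\,T}{4k}$$

*holds on a subset of $Z$ of relative volume at least $1-\eta$.*

*For the remaining parts, take a family of stable interior $k$-cycles with fixed patterns and $\theta\to\theta_0$. Write $P(\theta)$ for the product with these patterns, and assume $\|y_t\|\le Y$.*

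*(ii) If $R\to\infty$, then for every $z_0$ in the basin*

$$\limsup_{t\to\infty}\|\nabla\mathcal L_t\|\ge\frac{R(R-Y)}{\|h\|}\longrightarrow\infty.$$

*Suppose also that $1$ is a simple eigenvalue of $P(\theta_0)$, with continuation $\lambda(\theta)$. Then $\nabla\lambda(\theta_0)\neq0$, and every accumulation point of $(\nabla\mathcal L_t)_t$ has, for some $j$, the form*

$$\frac{\|p_j\|^2}{1-\lambda(\theta)}\big(\nabla\lambda(\theta_0)+o(1)\big)\qquad(\theta\to\theta_0).$$

*(iii) Suppose $P(\theta_0)$ has eigenvalues on the unit circle and all of these are simple. Then for $\theta$ near $\theta_0$,*

$$\|\nabla\mathcal L_t\|\le C(1+R)^2\min\{t,\tau\}\quad\text{on }Z,$$

*with $C$ independent of $t$ and $\theta$.*

*(iv) Suppose the family follows a $C^1$ path $\theta(s)$ with $\theta(0)=\theta_0$, and its cycles tend to an interior cycle that is not stable. Suppose all matrices $A+WD$ are invertible at $\theta_0$. Then almost every $z_0$ that lies in the basin for all small $s>0$ satisfies*

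$$\int_0^\varepsilon\sup_t\|S_t(\theta(s),z_0)\|\,ds=\infty\quad\text{for all small }\varepsilon>0.$$

*Proof.* See Appx. A.2.2. ∎

To read off exponents, let one simple multiplier, or one simple complex pair, approach the unit circle transversally. Then $\tau\asymp1/\delta$, where $\delta=\|\theta-\theta_0\|$. At a DFB or CB of an interior cycle, $r_\Gamma$ and $R$ have positive finite limits. At a generic DTB, $R\asymp1/\delta$. Parts (i)–(iii) therefore give

$$\sup_t\sup_{Z}\|\nabla\mathcal L_t\|\asymp\begin{cases}\delta^{-3}&\text{at a DTB},\\ \delta^{-1}&\text{at a DFB or CB}.\end{cases}$$

At a DFB or CB the large values occur at times of order $\tau$. They are missed if one first lets $t\to\infty$ at fixed $\theta$.

## 4 Loss landscapes at bifurcation points

### 4.1 Which bifurcations make the loss jump

A large derivative need not produce a large change of the loss. The next theorem decides when it does.

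Call $\Gamma$ *regular* if $k=1$, or if $I-P$ is invertible and the bias can move the vanishing coordinates of $\Gamma$ independently. Precisely, let $p'$ be the $k$-periodic solution of $p'_{t+1}=J(p_t)p'_t+h'$. We require the linear map

$$H:\ h'\mapsto\big(p'_{t,i}\big)_{0\le t<k,\ p_{t,i}=0}\tag{2}$$

to be onto. This requirement is empty for interior cycles. For a single collision it says only that the colliding coordinate depends on $h$.

**Theorem 3.** *Let $\Gamma$ be a cycle of $F_{\theta_0}$, let the targets be bounded, and write $\delta=\|\theta-\theta_0\|$.*

*(i) Suppose $\Gamma$ is stable at $\theta_0$, as at a soft bifurcation. For every compact subset of its basin there are $C,\alpha>0$ such that, for $z_0$ in that set and small $\delta$,*

$$\sup_t|\mathcal L_t(\theta,z_0)-\mathcal L_t(\theta_0,z_0)|\le C\delta^\alpha,\qquad \limsup_{t\to\infty}|\mathcal L_t(\theta,z_0)-\mathcal L_t(\theta_0,z_0)|\le C\delta.$$

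*(ii) Suppose the bifurcation is hard and $\Gamma$ is regular. Let $0<r<r_\Gamma/2$. There is $C$ such that, for every sufficiently large $T$, some $z_0\in U_r$ and some $\theta$ satisfy*

$$\|\theta-\theta_0\|\le C/T,\qquad |\mathcal L_T(\theta,z_0)-\mathcal L_T(\theta_0,z_0)|\ge r^2/20.$$

*Proof.* See Appx. A.2.3. ∎

A regular hard bifurcation thus produces a cliff of fixed height and width $O(1/T)$, whatever the data. At a soft one the loss is continuous at $\theta_0$ uniformly in time, although gradients explode nearby.

### 4.2 Examples

**A degenerate flip.** Take $z_t=az_{t-1}+2$ with $a\downarrow-1$ and $y_t=0$. The fixed point is $p=2/(1-a)$, and

$$\frac{\partial z_t}{\partial a}=t\,a^{t-1}(z_0-p)+\frac{2(1-a^t)}{(1-a)^2}.$$

At $a=-1$, both $S_t$ and $\nabla\mathcal L_t$ are $O(t)$ on bounded sets, so the rate in Theorem 1(i) is optimal. For $z_0\ne1$ the derivative $\partial\mathcal L_t/\partial a$ is unbounded there. If one lets $t\to\infty$ first and then $a\to-1$, it tends to $1/2$. Corollary 1 of [4] therefore fails in either order of limits.

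**A soft border collision.** Write $z=(u,v)$ and take

$$u_{t+1}=-2\phi(v_t)+2+\mu,\qquad v_{t+1}=\phi(u_t)+1.$$

Then $u_{t+2}=\mu-2\phi(u_t)$. For $\mu\le0$ every orbit reaches the stable fixed point $(\mu,1)$ within five steps. For $\mu>0$ the only fixed point has $u=\mu/3$ and multipliers $\pm i\sqrt2$. So $\mu=0$ is a soft BCB.

For $\mu<0$, targets $(1,1)$ and large $t$, recursion (1) gives

$$\frac{\partial\mathcal L_t}{\partial h_1}=\frac{\partial\mathcal L_t}{\partial w_{12}}=\mu-1\longrightarrow-1\qquad(\mu\uparrow0).$$

The same limit results if the collision is produced by varying $w_{12}$ instead of $h_1$. This contradicts Theorem 2 of [4] as stated. The computation given there concerns only the weights leaving the colliding unit.

Now fix $u_0<0$ and $v_0>1$, and let $|\mu|$ be small. Then $u_2=u_3=\mu$, and $u_t,u_{t+2}$ are never both positive. With $d_t=\mathbf 1[u_t>0]$, four consecutive Jacobians multiply to $4\,\mathrm{diag}(d_td_{t+2},\,d_{t+1}d_{t+3})=0$. Hence $S_t$ is bounded uniformly in $t$ and $\mu$ for each of these initial states. The supremum over $U$ in Theorem 1(ii) is therefore needed.

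## 5 Discussion

In a PLRNN, exploding gradients accompany every bifurcation of a fixed point or cycle. The type of bifurcation affects the rate of divergence, the set of initial states concerned, and whether the loss jumps.

Several questions remain. We do not know whether regularity can be dropped from Theorem 3(ii) when $k\ge2$. The bounds on $S_t$ do not involve the loss, but those on $\nabla\mathcal L_t$ use the squared error on the full state; a saturating loss or a partial readout may hide the critical direction. We have not treated time-varying inputs, smooth activations, or bifurcations of quasi-periodic and chaotic attractors.

## A Appendix

### A.1 Auxiliary results

Along an orbit put $\Phi_{t,s}=J(z_{t-1})\cdots J(z_s)$, with $\Phi_{t,t}=I$. Solving (1) gives

$$S_t\xi=\sum_{s=1}^t\Phi_{t,s}F_\xi(z_{s-1}),\qquad\text{where }\ \|F_\xi(z)\|\le2(1+\|z\|)\|\xi\|.\tag{3}$$

The initial states with prescribed patterns at times $0,\dots,t-1$ form a convex set, on which $F_\theta^t$ is affine with linear part $\Phi_{t,0}$. There are finitely many such sets, and $F_\theta^t$ is continuous. Hence its Lipschitz constant on a segment is at most the supremum of $\|\Phi_{t,0}\|$ over that segment. In particular, $\Lambda=\max\{2,\max_D\|A+WD\|\}$ is a Lipschitz constant of $F_\theta$.

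**Lemma 1.** *(a) If two orbits have the same patterns at times $0,\dots,t-1$, then*

$$S_t(\theta,z_0')\,\theta-S_t(\theta,z_0)\,\theta=t\,(z_t'-z_t).$$

*(b) If $z_0,z_1\in U$ and $1\le t\le T$, then $\|\Phi_{t,0}\|\le2\Lambda K_T(\theta,U)$.*

*Proof.* (a) By (3), $S_t\theta=\sum_{s=1}^t\Phi_{t,s}z_s$. The two orbits share the matrices $\Phi_{t,s}$, and $\Phi_{t,s}(z_s'-z_s)=z_t'-z_t$ for each $s$.

(b) For $\xi=(0,0,e)$, formula (3) gives $S_t(\theta,z_0)\xi-S_{t-1}(\theta,z_1)\xi=\Phi_{t,1}e$. Thus $\|\Phi_{t,1}\|\le2K_T$, and $\Phi_{t,0}=\Phi_{t,1}J(z_0)$. ∎

Near a cycle the dynamics is exactly homogeneous. Put $G_t(x)=Ax+W\psi_t(x)$, where $\psi_t(x)_i$ equals $x_i$, $0$ or $\phi(x_i)$ according as $p_{t,i}$ is positive, negative or zero. Then

$$F_\theta(p_t+x)=p_{t+1}+G_t(x)\quad(\|x\|<r_\Gamma),\qquad G_t(\sigma x)=\sigma G_t(x)\quad(\sigma\ge0).\tag{4}$$

A *local orbit of phase $j$* is a sequence with $x_{s+1}=G_{j+s}(x_s)$.

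**Lemma 2.** *If $\Gamma$ is not stable, then for all $T\ge1$ and $r>0$ there is a local orbit with $\|x_T\|=\max_{0\le s\le T}\|x_s\|=r$.*

*Proof.* Suppose this fails for some $T$ and $r$. By homogeneity, every local orbit with $x_0\ne0$ then satisfies $\|x_T\|<\max_{s<T}\|x_s\|$. The unit sphere is compact and there are finitely many phases. So $\|x_T\|\le\kappa\max_{s<T}\|x_s\|$ for all local orbits, with one $\kappa<1$.

Put $m_t=\max_{t\le s<t+T}\|x_s\|$. Applying the inequality from time $t$ gives $\|x_{t+T}\|\le\kappa m_t$. Hence $m_t$ is nonincreasing and $m_{t+T}\le\kappa m_t$. Since $m_0\le\Lambda^T\|x_0\|$, all local orbits decay at a uniform exponential rate. By (4), $\Gamma$ is stable, a contradiction. ∎

**Lemma 3.** *If $\Gamma$ is stable at $\theta_0$, there are $r_0,\delta_0>0$, $C\ge1$ and $\kappa\in(0,1)$ such that*

$$\|F_\theta^t(z)-p_t\|\le C\kappa^t\|z-p_0\|+C\delta$$

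*for all $t\ge0$, $\|z-p_0\|\le r_0$ and $\delta=\|\theta-\theta_0\|\le\delta_0$.*

*Proof.* Choose $r_0$ and a multiple $N$ of $k$ with $\|F_{\theta_0}^N(z)-p_0\|\le\frac12\|z-p_0\|$ on the closed $r_0$-ball. For $z$ in this ball and $\delta\le1$, the maps $(\theta,z)\mapsto F_\theta^j(z)$ with $j\le N$ have a common Lipschitz constant $C_1$. Thus

$$\|F_\theta^N(z)-p_0\|\le\tfrac12\|z-p_0\|+C_1\delta.$$

If $C_1\delta\le r_0/2$, the ball is mapped into itself. Iteration gives $\|F_\theta^{mN}(z)-p_0\|\le2^{-m}\|z-p_0\|+2C_1\delta$, and the Lipschitz bound covers the intermediate times. ∎

**Lemma 4.** *Let $(q_t)$ be a stable cycle of $F=F_\theta$, let $B$ be a ball containing $q_0$, and let $U\supset B\cup F(B)$. If $F^t(z)-q_t\not\to0$ for some $z\in B$, then $K_T(\theta,U)/T\to\infty$.*

*Proof.* Choose $a>0$ and a multiple $N$ of the period such that $\|F^N(w)-q_0\|\le\frac12\|w-q_0\|$ whenever $\|w-q_0\|\le2a$. Put

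$$f_m(\sigma)=\big\|F^{mN}\big(q_0+\sigma(z-q_0)\big)-q_0\big\|,\qquad 0\le\sigma\le1.$$

Then $f_m(0)=0$. Also $f_m(1)>2a$, since otherwise $F^t(z)-q_t\to0$. Let $\sigma_m$ be the first point with $f_m=2a$.

On $[0,\sigma_m]$ we have $f_{m+1}\le a$. Hence $\sigma_{m+1}>\sigma_m$, and $f_{m+1}$ increases by at least $a$ between these two points. By Lemma 1(b),

$$a\le2\Lambda K_{(m+1)N}\,\|z-q_0\|\,(\sigma_{m+1}-\sigma_m).$$

The increments $\sigma_{m+1}-\sigma_m$ sum to at most $1$, so $\sum_{m\ge1}1/K_{mN}<\infty$. The terms are nonincreasing, so $m/K_{mN}\to0$. Monotonicity of $K_T$ gives the claim. ∎

### A.2 Proofs of theorems

We use one elementary fact twice. A quadratic $g$ with leading coefficient $a$ satisfies $g(0)-2g(\tfrac12)+g(1)=a/2$. Therefore

$$\sup_{0<\sigma\le1}|g(\sigma)|\ge|a|/8.\tag{5}$$

#### A.2.1 Proof of Theorem 1

**(i)** We have $\theta_0\ne0$, because the only cycle of the zero map is stable. Take a local orbit of phase $j$ from Lemma 2. For $0<\sigma\le1$, the point $p_j+\sigma x_0$ lies in $U_r$, and by (4) its orbit is $p_{j+s}+\sigma x_s$ for $s\le T$. The patterns of these orbits do not depend on $\sigma$. Lemma 1(a) gives

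$$S_T\theta_0=w+\sigma Tx_T$$

with $w$ independent of $\sigma$. Comparing $\sigma\to0$ with $\sigma=1$ shows $\sup_\sigma\|S_T\theta_0\|\ge rT/2$. Moreover,

$$\langle\nabla\mathcal L_T,\theta_0\rangle=\langle p_{j+T}-y_T+\sigma x_T,\ w+\sigma Tx_T\rangle$$

is quadratic in $\sigma$ with leading coefficient $Tr^2$, whatever the target. Apply (5), and divide both bounds by $\|\theta_0\|$.

**(ii)** Suppose that $\liminf_TK_T(\theta,U)/T=0$ for all $\theta$ near $\theta_0$. We show that $\Gamma$ persists, contrary to the hypothesis.

Use the constants of Lemma 3. Choose $r\le r_0$ so that the closed $2Cr$-neighborhood of $\Gamma$ lies in $U$, and let $B$ be the open $r$-ball about $p_0$. Choose a multiple $N$ of $k$ with $C\kappa^N\le1/4$. Restrict $\theta$ further so that $\delta\le\delta_0$ and $C\delta\le r/4$.

All orbits starting in $\overline B$ then stay in $U$, and $F_\theta^N(\overline B)\subset B$. Brouwer's theorem gives $q_0\in B$ with $F_\theta^N(q_0)=q_0$. Let $(q_t)$ be its cycle, which lies in the open set $U$.

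This cycle is stable, since otherwise part (i), applied at $\theta$, would force linear growth of $K_T(\theta,U)$. Lemma 4 then gives

$$F_\theta^t(z)-q_t\to0\quad\text{for every }z\in B.\tag{6}$$

Apply Lemma 3 to $q_0$ at times $t+mN$ and let $m\to\infty$. This gives $\|q_t-p_t\|\le C\delta$ for all $t$. In particular $q_k\in B$, so (6) gives $q_{t+k}-q_t\to0$. By periodicity, $q_k=q_0$. For small $\delta$ the minimal period is $k$, because $p_0,\dots,p_{k-1}$ are distinct. Thus $\Gamma$ persists with $p_t(\theta)=q_t$, which is the required contradiction.

For the statement on the loss, suppose that $\max_{t\le T}\sup_U\|S_t^{\mathsf T}(z_t-y_t-e)\|=o(T)$ for $M+1$ affinely independent vectors $e$. Taking differences bounds $S_t^{\mathsf T}$ on a basis of $\mathbb R^M$, so $K_T=o(T)$. This is false for the $\theta$ just found. Hence all such $e$ lie in one affine hyperplane.

**(iii)** For each of the finitely many pattern sequences of length $k$, a periodic point with those patterns solves $(I-P)p=b$, where $P$ and $b$ are polynomial in $\theta$. The polynomial

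$$\det(I-P)\prod_{i=1}^M\big(\operatorname{adj}(I-P)\,b\big)_i$$

equals $\prod_ih_i$ at $A=W=0$, so it is not identically zero. Outside the zero sets of these polynomials, every $k$-cycle is interior.

Let $U$ be a union of small balls about the $p_j$, $0\le j<k$. Choose them so that $F_\theta^{k-j}$ maps the closure of the $j$-th ball into $B$ for all $\theta$ near $\theta_0$. Then $\overline U$ is a compact subset of the basin of $(p_t(\theta))$.

Fix a $\theta$ for which this cycle is interior. Differentiating the stability inequality shows that the Jacobian products along the cycle decay exponentially. By compactness, the orbits from $\overline U$ are uniformly bounded, and after a common time they follow the patterns of the cycle in some phase. Thus $\|\Phi_{t,s}\|\le C\kappa^{t-s}$ on $U$, and (3) bounds $S_t$ uniformly. ∎

*Remark.* The lower bounds are not an artifact of the convention $\phi'(0)=0$. Suppose all matrices $A+WD$ are invertible. Then preimages of null sets are null, so almost every orbit avoids the borders, and $S_t$ is a true derivative along it. The suprema may be restricted to orbits that avoid the borders up to the time considered. In (i), use a nearby border-avoiding local orbit of size less than $r$, which changes the constants arbitrarily little. In Lemma 4, the Lipschitz constant of $F^t$ on $B$ is already determined by such orbits.

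#### A.2.2 Proof of Theorem 2

**(i)** Let $\mathcal L=\sum_t\omega_t\mathcal L_t$ be a finite sum with $\omega_t\ge0$. On $Z$ all orbits have the patterns of $\Gamma$. Put $w_t=S_t(\theta,p_0)\theta$. By Lemma 1(a),

$$Q(x):=\langle\nabla\mathcal L(\theta,p_0+x),\theta\rangle=\sum_t\omega_t\langle p_t-y_t+\Phi_tx,\ w_t+t\,\Phi_tx\rangle.$$

This polynomial has quadratic part $Q_2(x)=\sum_t\omega_t\,t\,\|\Phi_tx\|^2$, which does not involve the targets. The set $Z'=\overline Z-p_0$ is symmetric, and $Q(x)+Q(-x)-2Q(0)=2Q_2(x)$. Hence $\sup_{Z'}|Q|\ge\frac12\sup_{Z'}Q_2$.

Take a complex eigenvector $v$ of $P$ with eigenvalue of modulus $\rho^k$. Normalize it so that $\max_{0\le j<k}\|\Phi_jv\|=r_\Gamma$, and let $j_0$ attain the maximum. Since $\Phi_{j+mk}=\Phi_jP^m$, both $\operatorname{Re}v$ and $\operatorname{Im}v$ lie in $Z'$. Also $\|\Phi_tv\|\ge r_\Gamma\rho^t$ for $t\equiv j_0\pmod k$. Adding $Q_2(\operatorname{Re}v)$ and $Q_2(\operatorname{Im}v)$ gives

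$$\sup_{Z'}|Q|\ge\frac{r_\Gamma^2}{4}\,\Sigma,\qquad \Sigma=\sum_{t\equiv j_0}\omega_t\,t\,\rho^{2t}.$$

The Brudnyi–Ganzburg inequality [1] states the following. For a convex body $Z'\subset\mathbb R^M$, a measurable $X\subset Z'$ of positive volume, and a real polynomial $Q$ of degree at most $d$,

$$\sup_{Z'}|Q|\le\Big(\frac{4M\operatorname{vol}Z'}{\operatorname{vol}X}\Big)^d\sup_X|Q|.$$

With $d=2$, the set where $|Q|<(\eta/4M)^2\sup_{Z'}|Q|$ has relative volume at most $\eta$. Outside it,

$$\|\nabla\mathcal L\|\ge\frac{\eta^2r_\Gamma^2\,\Sigma}{64M^2\|\theta\|}.$$

For $t\le\tau$ we have $\rho^{2t}\ge(1-1/\tau)^{2\tau}\ge1/16$. A single time $t\equiv j_0$ in $[\tau/2,\tau]$ with weight $1$ gives $\Sigma\ge\tau/32$. For the mean loss, $[T/2,T]$ contains at least $T/(4k)$ such times, so $\Sigma\ge T/(128k)$. These are the two claimed bounds.

**(ii)** An orbit in the basin eventually has the patterns of the cycle, in some phase $j$. By (1), the difference $E_t=S_t-\partial p_{j+t}/\partial\theta$ then satisfies $E_t=J(p_{j+t-1})E_{t-1}+o(1)$. Stability gives $E_t\to0$. So the accumulation points of $\nabla\mathcal L_t$ have the form

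$$(\partial p_j/\partial\theta)^{\mathsf T}(p_j-y),\qquad\|y\|\le Y,\tag{7}$$

and every phase $j$ occurs.

For fixed patterns, $p_j$ is linear in $h$. Its derivative in the direction $(0,0,h)$ is therefore $p_j$. Pair (7) with this direction at a phase where $\|p_j\|=R$. The result is at least $R(R-Y)$, which proves the first bound.

Now let the eigenvalue $1$ be simple. Write $p_j=(I-P_j)^{-1}b_j$, where $P_j$ is the product over one period starting at phase $j$. Both $P_j$ and $b_j$ are polynomial in $\theta$, and $P_j$ has the same characteristic polynomial as $P$. The spectral projection $\Pi$ of $P_j$ for $\lambda$ is smooth near $\theta_0$. For unit directions $\xi$,

$$(I-P_j)^{-1}=\frac{\Pi}{1-\lambda}+O(1),\qquad p_j=\Pi p_j+O(1),\qquad\Pi(\partial_\xi P_j)\Pi=(\partial_\xi\lambda)\Pi.$$

Consequently,

$$\partial_\xi p_j=(I-P_j)^{-1}\big((\partial_\xi P_j)p_j+\partial_\xi b_j\big)=\frac{\partial_\xi\lambda}{1-\lambda}\,p_j+O\Big(\|p_j\|+\frac1{1-\lambda}\Big).$$

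Each cycle point reaches all the others within $k$ steps, so $R\to\infty$ implies $\|p_j\|\to\infty$ for every $j$. Substituting into (7) gives the asymptotic formula. Finally, $\lambda(c\theta_0)=c^k$ for $c$ near $1$, so $\langle\nabla\lambda(\theta_0),\theta_0\rangle=k\ne0$.

The same expansion gives $R\asymp1/(1-\lambda)$ when $\Pi b_j\ne0$ at $\theta_0$. This is the generic case meant in sect. 3.3.

**(iii)** Here $\rho\to1$. The spectral projections of the simple critical eigenvalues stay bounded near $\theta_0$. The rest of the spectrum contributes $O(\kappa^m)$ to $P^m$, uniformly, for some $\kappa<1$. Hence $\|P^m\|\le C\rho^{km}$, and $\|\Phi_{t,s}\|\le C'\rho^{t-s}$ on $Z$. Also $\|z_t\|\le R+r_\Gamma\le2R$ on $Z$. By (3), $\|S_t\|\le C''(1+R)\min\{t,\tau\}$. Multiply by $\|z_t-y_t\|\le2R+Y$.

**(iv)** Let $\Gamma_0=(p_t)$ be the limiting cycle. At $\theta_0$, an orbit tending to $\Gamma_0$ eventually follows its patterns, and so meets the set $p_0+\{x:P^mx\to0\}$. This is a proper affine subspace, because $\Gamma_0$ is not stable. Preimages of null sets are null, so almost every $z_0$ satisfies

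$$\beta:=\limsup_t\operatorname{dist}(z_t(\theta_0),\Gamma_0)>0.$$

Let such a $z_0$ lie in the basin for all small $s>0$. Then $\sup_t\|z_t(\theta(s))-z_t(\theta_0)\|\ge\beta/2$ for all small $s>0$.

For a Lipschitz function $f$ one has $(\phi\circ f)'=\mathbf 1[f>0]f'$ almost everywhere. By induction on $t$, the Lipschitz curve $s\mapsto z_t(\theta(s))$ has derivative $S_t\theta'(s)$ almost everywhere. Therefore

$$\int_0^\varepsilon\sup_t\|S_t\|\,ds\ge\frac{\beta}{2\max\|\theta'\|}$$

for all small $\varepsilon>0$. A finite integral would tend to zero with $\varepsilon$, so the integral is infinite. ∎

#### A.2.3 Proof of Theorem 3

**(i)** Each point of the basin enters the open $r_0$-ball of Lemma 3 at some time. Nearby points enter at the same time, for all nearby parameters. Cover the compact set by finitely many such neighborhoods, and apply Lemma 3 to both $\theta$ and $\theta_0$. The orbits are uniformly bounded, and

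$$e_t:=\|z_t(\theta)-z_t(\theta_0)\|\le C(\kappa^t+\delta).$$

Also $e_0=0$ and $e_t\le\Lambda e_{t-1}+C\delta$, so $e_t\le C\delta\Lambda^t$.

Choose $\alpha\in(0,1)$ with $\Lambda^\alpha\kappa^{1-\alpha}=1$. Then $\min\{\delta\Lambda^t,\kappa^t\}\le\delta^\alpha$. Hence $\sup_te_t\le2C\delta^\alpha$ for $\delta\le1$, and $\limsup_te_t\le C\delta$. The losses are uniformly Lipschitz on bounded sets of states, which proves both claims.

**(ii)** We rescale the local dynamics, show that this changes the loss, and then match the initial states. Put $c=1-1/T$, with $T$ large.

*Rescaling.* We construct $\theta_c=(cA,cW,h_c)=\theta_0+O(1/T)$ with a cycle $p^c_t=p_t+O(1/T)$ that has the same signs and zeros as $\Gamma$.

For $k=1$, take $h_c=ch+(1-c)p_0$ and $p^c=p$. Otherwise let $H_c$ be the map (2) formed with the matrices $cJ(p_t)$. It is smooth in $c$ and onto for $c$ near $1$, and $H_1h=0$. Put

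$$h_c=h-H_c^{\mathsf T}(H_cH_c^{\mathsf T})^{-1}H_ch,$$

or $h_c=h$ if $\Gamma$ is interior. Then $h_c=h+O(1/T)$ and $H_ch_c=0$. The periodic solution of $p^c_{t+1}=cJ(p_t)p^c_t+h_c$ has the required signs and zeros, so it is an orbit of $F_{\theta_c}$. In both cases its margin exceeds $r$, and its local maps in (4) are $cG_t$.

*Change of the loss.* Take a local orbit of phase $j$ from Lemma 2. For $0<\sigma\le1$ put $z=p_j+\sigma x_0$ and $z'=p_j^c+\sigma x_0$. By (4),

$$F_{\theta_0}^T(z)=p_{j+T}+\sigma x_T,\qquad F_{\theta_c}^T(z')=p^c_{j+T}+\sigma c^Tx_T.$$

Thus $\mathcal L_T(\theta_0,z)-\mathcal L_T(\theta_c,z')$ is quadratic in $\sigma$, with leading coefficient

$$\tfrac12(1-c^{2T})r^2\ge\tfrac12(1-\mathrm e^{-2})r^2.$$

By (5), its absolute value exceeds $r^2/19$ for some $\sigma$. Fix this $\sigma$.

*Matching the initial states.* Define a diagonal matrix $E$ by $E_{ii}=z_i/z_i'$ if $p_{j,i}\ne0$, and $E_{ii}=1$ otherwise. In the first case $|z_i|\ge r$ and $z_i'-z_i=O(1/T)$. In the second case $z_i'=z_i$. So $E=I+O(1/T)$ has positive diagonal, and $Ez'=z$. Set

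$$\theta=(cA,\ cEWE^{-1},\ Eh_c)=\theta_0+O(1/T).$$

The new coupling matrix is off-diagonal if $W$ is. Since $\phi(Ew)=E\phi(w)$ and $E$ commutes with $A$, we have $F_\theta\circ E=E\circ F_{\theta_c}$. Therefore $F_\theta^T(z)=EF_{\theta_c}^T(z')$.

States and targets are bounded, so $\mathcal L_T(\theta,z)=\mathcal L_T(\theta_c,z')+O(1/T)$. For large $T$ this gives $|\mathcal L_T(\theta,z)-\mathcal L_T(\theta_0,z)|\ge r^2/20$, with $z\in U_r$. ∎
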